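\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\sign}{\operatorname{sign}}

\title{One level per change-point: A short proof of the guarantees of Robust Narrowest Significance Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Robust Narrowest Significance Pursuit (RNSP) returns exactly one interval, of explicitly bounded length, for each change-point in the median. RNSP minimises a sign-based loss over all constant fits. We bound this minimum from below by comparing the data with a single level, the midpoint of the jump. This removes the uniform approximation and the minimax calculation from the original proof, and leaves Hoeffding's inequality as the only tool needed for the large-sample corollaries. The constants and the spacing condition are unchanged, while the noise no longer has to be continuous or identically distributed.
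\end{abstract}

\section{Introduction}

One way to express uncertainty about multiple change-points is to report intervals, together with a guarantee that they contain changes. Such statements are available from multiscale confidence sets \citep{fms14,psm17,vbm22}, from Narrowest Significance Pursuit and its relatives \citep{nsp,art,km25}, and from interval-level false discovery control \citep{wei26}. For changes in the median, they are provided by Robust Narrowest Significance Pursuit \citep[RNSP;][]{rnsp}.

Our subject is the theory of RNSP, which consists of two theorems. The coverage theorem \citep[Theorem 3.1]{rnsp} says that every interval returned contains a change-point. It follows quickly from the definition of the method, and we include its one-line argument without claiming novelty. Nearly all the work lies in the detection theorem \citep[Theorem 4.1]{rnsp}, which says that every change-point receives exactly one short interval. This is the main result whose proof we simplify. We first relate our argument to earlier ones.

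The proof in \cite{rnsp}, the only one known to us, has to show that no constant $w$ fits the data in a window around a change-point. It replaces the sums of signs by their expectations, uniformly in $w$. It then solves the resulting minimax problem, using continuity of the noise distribution to find a level at which the two sides of the window balance, and bounds the value at that level. The recursion is treated briefly. The corollaries call on the Dvoretzky--Kiefer--Wolfowitz inequality \citep{m90} and on a limit theorem of \cite{s95}. We instead eliminate $w$ \emph{before} taking expectations, by a pointwise inequality between signs. No optimisation or uniform approximation is then left to do, and two sums per change-point decide the matter.

The idea of asking on which side of the midpoint of a jump a candidate constant lies is not ours. It is used to bound the probability of underestimating the number of change-points in \cite{fms14} and \cite{psm17}; see \cite{vbm22} and \cite{ll24} for related bounds for quantiles. The monotonicity of sign statistics in the fitted values also underlies the confidence bands of \cite{dj04}. Our contribution is to put these ideas in the form of a deterministic bound on the RNSP deviation measure, and to show that it yields the whole detection theorem. Our induction over the recursive calls follows the pattern used for Narrowest-Over-Threshold by \cite{bcf19}, and spells out the non-interference argument indicated in \cite{rnsp}.

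Section \ref{sec:set} recalls the model and the algorithm. Section \ref{sec:dev} bounds the deviation measure from above and from below. Section \ref{sec:det} states the detection theorem and its corollaries, and Section \ref{sec:disc} comments on their scope. The proofs for Section \ref{sec:det} are in the appendix.

\section{Review of the RNSP setting}
\label{sec:set}

\subsection{RNSP: model and deviation measure}

We observe $Y_t=f_t+Z_t$ for $t=1,\ldots,T$, with $f$ deterministic. The change-points $\eta_1<\cdots<\eta_N$ are the indices $t$ with $f_t\ne f_{t+1}$. All intervals of indices consist of integers, and $|I|$ is the number of elements of $I$. An interval \emph{covers} $\eta_j$ if it contains both $\eta_j$ and $\eta_j+1$.

Write $\sign(x)=\mathbb I(x>0)-\mathbb I(x<0)$ and $U_I(x)=|I|^{-1/2}\sum_{t\in I}x_t$. The deviation from constancy on an interval $J$ is
\begin{equation}
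\label{eq:D}
D_J=\min_{w\in\mathbb R}\ \max_{I\subseteq J}\ |U_I(\sign(Y-w))|,
\end{equation}
where $I$ runs over the sub-intervals of $J$. In \cite{rnsp}, $w$ runs over the data values on $J$, one level in each gap between them, and one level beyond each extreme. This gives the same minimum, as the signs change only when $w$ meets a data value. Given a threshold $\lambda_\alpha\ge0$, we call $J$ \emph{significant} if $|J|\ge2$ and $D_J>\lambda_\alpha$.

\subsection{RNSP: the algorithm}
\label{sec:alg}

Every version of RNSP returns only significant intervals. The detection theorem concerns the version that examines all intervals and uses no overlaps. It starts with a call on $[1,T]$, and a call on $[s,e]$ acts as follows.
\begin{enumerate}
\item If $[s,e]$ has no significant sub-interval, stop.
\item Otherwise, output a shortest significant interval $[\tilde s,\tilde e]\subseteq[s,e]$.
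\item Make calls on $[s,\tilde s]$ and on $[\tilde e,e]$.
\end{enumerate}
Our results hold for any way of breaking ties in step 2. The second-stage search of the original algorithm has no effect when all intervals are examined, so we omit it.

\section{Deviation from the constant model: two bounds}
\label{sec:dev}

Trying the true level in (\ref{eq:D}) bounds $D_J$ from above, and gives the coverage theorem. Let
\[
A=\Big\{\max_{I\subseteq[1,T]}|U_I(\sign(Z))|\le\lambda_\alpha\Big\}.
\]

\begin{theorem}
\label{th:cover}
On $A$, every significant interval covers a change-point. Hence, for any version of RNSP and any noise, the probability of returning an interval that covers no change-point is at most $P(A^c)$.
\end{theorem}

\noindent{\bf Proof.} If $f\equiv c$ on $J$, then $Y-c=Z$ on $J$, and the choice $w=c$ gives $D_J\le\lambda_\alpha$ on $A$. \hfill$\square$

\medskip
Although $D_J$ is a minimum over all levels, a single level also bounds it from below.

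\begin{prop}
\label{prop:one}
Let $H$ and $L$ be sub-intervals of $J$, let $m\in\mathbb R$, and put $b_t=2\,\mathbb I(Y_t>m)-1$. Then
\[
D_J\ge\min\{U_H(b),\,-U_L(b)\}.
\]
\end{prop}

\noindent{\bf Proof.} If $w\le m$, then $\sign(Y_t-w)\ge b_t$ for all $t$, so $U_H(\sign(Y-w))\ge U_H(b)$. If $w>m$, then $\sign(Y_t-w)\le b_t$ for all $t$, so $-U_L(\sign(Y-w))\ge-U_L(b)$. \hfill$\square$

\medskip
In words, if the data lie mostly above $m$ on $H$ and mostly below $m$ on $L$, then any constant is either too low for $H$ or too high for $L$. The inequalities remain true when $w$ equals a data value, so zero signs need no separate treatment.

\section{Detection consistency and interval lengths}
\label{sec:det}

From now on, RNSP means the algorithm of Section \ref{sec:alg}. Fix $\lambda\ge0$ and, for $j=1,\ldots,N$, put $h_j=|f_{\eta_j}-f_{\eta_j+1}|/2$ and
\begin{align}
\Delta_j&=\min_{1\le t\le T}\ \min\{P(-h_j<Z_t<0),\ P(0<Z_t<h_j)\},\label{eq:Delta}\\
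\bar d_j&=\left\lceil\left(\frac{2\lambda+\lambda_\alpha}{2\Delta_j}\right)^2+1\right\rceil.\label{eq:d}
\end{align}

\begin{assumption}
\label{ass}
\begin{enumerate}
\item[(a)] Zero is a median of each $Z_t$, that is, $P(Z_t\ge0)\ge1/2$ and $P(Z_t\le0)\ge1/2$.
\item[(b)] Each $\Delta_j$ is positive, $\eta_1\ge2\bar d_1-1$, $T-\eta_N\ge2\bar d_N-1$, and $\eta_{j+1}-\eta_j\ge2\bar d_j+2\bar d_{j+1}-2$ for $1\le j<N$. (This is void if $N=0$.)
\end{enumerate}
\end{assumption}

Let $W_j=[\eta_j-\bar d_j+1,\eta_j+\bar d_j]$. By Assumption \ref{ass}(b), $W_j\subseteq[1,T]$ and $f$ is constant on each half of $W_j$. Let $H_j$ be the half on which $f$ is higher and $L_j$ the half on which it is lower. With $\epsilon_t(w)=\mathbb I(Z_t>w)-P(Z_t>w)$, define
\[
B=\big\{U_{H_j}(\epsilon(-h_j))\ge-\lambda\ \text{ and }\ U_{L_j}(\epsilon(h_j))\le\lambda\ \text{ for }j=1,\ldots,N\big\}.
\]

\begin{theorem}
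\label{th:det}
Under Assumption \ref{ass}, the following holds on $A\cap B$. The output of RNSP consists of exactly $N$ intervals $[s_1,e_1]<\cdots<[s_N,e_N]$, and they satisfy $s_j\le\eta_j<e_j$ and $e_j-s_j+1\le2\bar d_j$ for every $j$.
\end{theorem}

This contains Theorem 4.1 of \cite{rnsp}. That result assumes in addition that the $Z_t$ have a common continuous distribution, in which case (\ref{eq:Delta}) and (\ref{eq:d}) are the quantities defined there. It reaches the same conclusion on the event
\[
A\cap\Big\{\max_{I\subseteq[1,T]}\ \sup_{w\in\mathbb R}|U_I(\epsilon(w))|\le\lambda\Big\},
\]
which is a subset of $A\cap B$. Neither statement restricts the dependence between the $Z_t$.

Let $E$ be the event that the conclusion of Theorem \ref{th:det} holds. As $B$ involves only $2N$ fixed sums, a finite-sample bound follows at once.

\begin{cor}
\label{cor:fin}
If Assumption \ref{ass} holds and the $Z_t$ are independent, then $P(E)\ge P(A)-2N\exp(-2\lambda^2)$.
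\end{cor}

In the next result, the signal and the noise distributions may change with $T$.

\begin{cor}
\label{cor:asy}
Fix $\delta>0$, take $\lambda=(1+\delta)\log^{1/2}T$, and suppose that the conditions of Corollary \ref{cor:fin} hold for each $T$.
\begin{enumerate}
\item[(a)] If $P(A)\ge1-\alpha$ for each $T$, then $\liminf_{T\to\infty}P(E)\ge1-\alpha$.
\item[(b)] If $P(Z_t>0)=P(Z_t<0)$ for all $t$ and $\lambda_\alpha=(1+\delta)(2\log T)^{1/2}$, then $P(E)\to1$.
\end{enumerate}
\end{cor}

A continuous variable with median zero has the symmetry required in (b). Parts (a) and (b) therefore contain, respectively, Corollaries 4.2 and 4.1 of \cite{rnsp}.

\section{Discussion}
\label{sec:disc}

{\em Shorter guaranteed lengths.} Corollary \ref{cor:fin} ties $\lambda$ to $N$ rather than to $T$. Suppose that $N\ge1$ and $\log N=o(\log T)$. Then Corollary \ref{cor:asy}(b) remains valid with $\lambda^2=\log N+\log\log T$, for which $\lambda=o(\lambda_\alpha)$. By (\ref{eq:d}), both the bound on the lengths and the required spacings shrink by a factor tending to $(2+\sqrt2)^2/2\approx5.83$. The algorithm is the same, as it does not use $\lambda$.

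{\em Faster versions of RNSP.} To save computation, \cite{rnsp} restricts the maximum in (\ref{eq:D}) to intervals of length at least two that share an endpoint with $J$. For $\lambda_\alpha>0$, the halves of $W_j$ are of this form, so our proofs apply unchanged. Like the original theorem, Theorem \ref{th:det} makes no claim about versions that examine only a sample of the intervals $J$.

\appendix
\section{Proofs}

\noindent{\bf Proof of Theorem \ref{th:det}.} We work on $A\cap B$.

\smallskip
\noindent{\em Step 1: each $W_j$ is significant.} Take $m=(f_{\eta_j}+f_{\eta_j+1})/2$ in Proposition \ref{prop:one}, so that $Y_t-m$ equals $Z_t+h_j$ on $H_j$ and $Z_t-h_j$ on $L_j$. Assumption \ref{ass}(a) and (\ref{eq:Delta}) give $P(Z_t>-h_j)\ge1/2+\Delta_j$ and $P(Z_t>h_j)\le1/2-\Delta_j$. Hence
\[
b_t\ge2\Delta_j+2\epsilon_t(-h_j)\quad(t\in H_j),\qquad
-b_t\ge2\Delta_j-2\epsilon_t(h_j)\quad(t\in L_j).
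\]
Summing over each half, and using $B$ and (\ref{eq:d}),
\[
D_{W_j}\ge\min\{U_{H_j}(b),-U_{L_j}(b)\}\ge2\Delta_j\bar d_j^{1/2}-2\lambda>\lambda_\alpha.
\]

\noindent{\em Step 2: the recursion.} Any interval of length at most $2\bar d_j$ that covers $\eta_j$, and in particular $W_j$, lies in
\[
K_j=[\eta_j-2\bar d_j+2,\ \eta_j+2\bar d_j-1].
\]
The spacing conditions in Assumption \ref{ass}(b) say precisely that $K_1<\cdots<K_N$ are disjoint sub-intervals of $[1,T]$.

Call $[s,e]$ \emph{intact} if it contains $W_j$ whenever it covers $\eta_j$. We claim that RNSP, started on an intact interval, outputs for each covered $\eta_j$ one interval that covers $\eta_j$ and has length at most $2\bar d_j$, and outputs nothing else. The theorem follows, because $[1,T]$ is intact and the $K_j$ are disjoint and ordered.

We use induction on $e-s$. If $[s,e]$ covers no change-point, which includes the case $s=e$, the call stops by Theorem \ref{th:cover}. Otherwise, by Step 1, it outputs some $S=[\tilde s,\tilde e]$. By Theorem \ref{th:cover}, $S$ covers some $\eta_j$. Then $W_j$ is a significant sub-interval of $[s,e]$, and $S$ is a shortest one, so $|S|\le2\bar d_j$ and $S\subseteq K_j$.

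Neither $[s,\tilde s]$ nor $[\tilde e,e]$ covers $\eta_j$, since $\tilde s\le\eta_j<\tilde e$. For any other $\eta_i$ covered by $[s,e]$, the window $W_i\subseteq K_i$ is disjoint from $S$, so it lies in one of these two intervals and misses the other. The two intervals are therefore intact, and the remaining change-points of $[s,e]$ are divided between them. Both are shorter than $[s,e]$, so the induction hypothesis gives the claim. \hfill$\square$

\medskip
For the corollaries we use Hoeffding's inequality in its maximal form \citep[Theorem 2 and (2.17)]{h63}: if $X_1,\ldots,X_n$ are independent with mean zero, and each takes values in a real interval of length $c$, then for $x\ge0$,
\begin{equation}
\label{eq:hoef}
P\Big(\max_{k\le n}\sum_{i=1}^kX_i\ge x\Big)\le\exp\Big(-\frac{2x^2}{nc^2}\Big).
\end{equation}

\noindent{\bf Proof of Corollary \ref{cor:fin}.} By (\ref{eq:hoef}) with $c=1$, $n=\bar d_j$ and $x=\lambda\bar d_j^{1/2}$, each of the $2N$ inequalities defining $B$ fails with probability at most $\exp(-2\lambda^2)$. By Theorem \ref{th:det}, $P(E)\ge P(A)-P(B^c)$. \hfill$\square$

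\medskip
\noindent{\bf Proof of Corollary \ref{cor:asy}.} As $N\le T$, we have $2N\exp(-2\lambda^2)\le2/T$, which proves (a). For (b) it remains to show that $P(A^c)\to0$, which we do by the standard device of geometric blocking. Put $\rho=1+\delta$. Group the intervals $I$ by their left endpoint and by the integer $k\ge0$ with $\rho^k\le|I|<\rho^{k+1}$. If $|U_I(\sign(Z))|>\lambda_\alpha$ for some $I$ in a given group, then a partial sum of fewer than $\rho^{k+1}$ signs, starting at that endpoint, exceeds $\lambda_\alpha\rho^{k/2}$ in modulus. The signs are independent and centred, so by (\ref{eq:hoef}) with $c=2$ this has probability at most $2\exp\{-\lambda_\alpha^2/(2\rho)\}=2T^{-1-\delta}$. There are at most $T(1+\log T/\log\rho)$ groups, and so
\[
P(A^c)\le2T^{-\delta}(1+\log T/\log\rho)\to0.
\]
\hfill$\square$

\end{document}
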